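# EXACT PENALTY FUNCTIONS FOR RESCALED POLYNOMIAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infeasible local minimizers and critical points of a penalty function are usually excluded by assuming the extended Mangasarian–Fromovitz constraint qualification. We ask whether they can instead be removed by multiplying the constraints by positive polynomials, and we answer this for polynomial constraints with a nonempty feasible set. The infeasible local minimizers of the $l_q$ constraint violation can always be removed from the whole of $\mathbb R^n$ by the weight $(1+\|x-x_0\|^2)^K$, with $x_0$ feasible and $K$ large. For $n\ge2$, all infeasible critical points can be removed if and only if the complement of the feasible set has no bounded component. Neither result requires a constraint qualification. Under the ordinary Mangasarian–Fromovitz condition at feasible points, the rescaled $l_q$ penalty function of any $C^2$ objective is strongly exact on every compact set whose constrained global minimizers are interior. We also treat a barrier version, for compact feasible sets, and a continuously differentiable penalty function, for inequality constraints under linear independence.

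**Key words.** exact penalty functions, constraint qualifications, infeasible stationary points, polynomial constraints

**AMS subject classifications.** 90C30, 90C23, 14P10

## 1. Introduction

A penalty function is useful in nonconvex programming to the extent that the points found by an unconstrained method are meaningful for the constrained problem. Di Pillo and Grippo [5] built this requirement into their definitions of exactness. For the standard penalty functions they showed that local minimizers are local solutions, and that critical points are Kuhn–Tucker (K-T) points, provided that the *extended Mangasarian–Fromovitz constraint qualification* (EMFCQ) holds throughout a compact set $\mathcal D$.

The EMFCQ restricts the constraints at infeasible points, and later work has kept some restriction of this kind. One assumes a weaker regularity or descent condition at the infeasible points under consideration [4], [6], [14], or one accepts stationary points of the constraint violation as a possible outcome [1]. Results on global minimizers, such as the characterizations in [12], need no such assumption, but they do not exclude infeasible local minimizers.

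Our starting point is a device of [5, (12)–(13)], where a barrier is introduced by dividing each constraint by a positive function. This leaves the feasible set and the K-T points unchanged, but a general operation of this kind can destroy the EMFCQ or create it. It is therefore natural to ask *which infeasible minimizers and critical points are forced by the feasible set, and which are due only to the scaling of the constraints.* We study this for polynomial constraints. We require the weights to be polynomials too, and to work on all of $\mathbb R^n$, so that one rescaled system serves every objective and every $\mathcal D$.

The answer has two parts.

- Infeasible local minimizers are never forced. A large power of $1+\|x-x_0\|^2$, with $x_0$ feasible, removes all of them (Theorem 1).
- For $n\ge2$, infeasible critical points are forced exactly when the feasible set has a *hole*, that is, a bounded complementary component. Without holes, polynomial weights enforce the EMFCQ at infeasible points up to any prescribed positive tolerance (Theorem 2).

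The second statement allows feasible sets that are disconnected, knotted, singular or unbounded. In such cases Morse theory can prevent the cancellation of critical points. We deal with this by embedding $\mathbb R^n$ polynomially as a dense open subset of a larger manifold, and placing the critical points on the part that has been added.

Several ideas come from elsewhere. Koditschek and Rimon [13] use a high power of the distance to a target to remove local minimizers among spherical obstacles. Moving critical points to infinity is classical for smooth functions [10], and the fibers of smooth submersions are studied in [9]. Particular polynomials with several extrema and no saddle point are discussed in [8]. Our arguments along curves follow Milnor [16]. The embedding uses tubes around arcs in the manner of Néron's dilatations [3], and is related to the study of bounded polynomials in [17]. To our knowledge, Theorems 1 and 2 are new even for one constraint.

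After the preliminaries of § 2, we treat local minimizers in § 3 and critical points in § 4. The consequences for nondifferentiable and for continuously differentiable penalty functions are drawn in §§ 5 and 6. We claim no computational advantage: the first weight uses a feasible point, and the degrees in the second construction cannot be bounded in terms of $n$ and the degrees of the constraints.

## 2. Problem statement, definitions and preliminary results

We consider the problem

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } g(x)\le0,\quad h(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$ is $C^1$, and $g_1,\dots,g_m,h_1,\dots,h_p$ are nonzero polynomials. The feasible set $\mathcal F$ is assumed nonempty, and $\mathcal O:=\mathbb R^n\setminus\mathcal F$. A *hole* is a bounded component of $\mathcal O$. A prime denotes transposition, and a dot denotes differentiation in a scalar variable. A point $x$ is *critical* for $F$ if the directional derivative satisfies $DF(x,d)\ge0$ for all $d$.

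The linear independence constraint qualification (LICQ) holds at $x\in\mathbb R^n$ if the $\nabla h_j(x)$ and the $\nabla g_i(x)$ with $g_i(x)=0$ are linearly independent. The Mangasarian–Fromovitz qualification (MFCQ) excludes only those nontrivial relations in which the $\nabla g_i(x)$ have nonnegative coefficients. The EMFCQ is the MFCQ with $g_i(x)\ge0$ in place of $g_i(x)=0$.

For $1\le q\le\infty$, put

$$v_q(x):=\|(g^+(x),h(x))\|_q,\qquad J_q(x;\varepsilon):=f(x)+v_q(x)/\varepsilon .$$

Call a compact set $\mathcal D$ *admissible* if it meets $\mathcal F$ and all global minimizers of $f$ on $\mathcal F\cap\mathcal D$ lie in its interior $\mathring{\mathcal D}$. Following [5], a function $F(x;\varepsilon)$ is called, with respect to $\mathcal D$:

- *weakly exact* if, for all small $\varepsilon>0$, its global minimizers on $\mathring{\mathcal D}$ are those of $f$ on $\mathcal F\cap\mathcal D$;
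- *exact* if also, for all small $\varepsilon$, its local minimizers in $\mathring{\mathcal D}$ are local solutions of (P);
- *strongly exact* if also, for all small $\varepsilon$, all local solutions in $\mathring{\mathcal D}$ are local minimizers of $F$.

These properties hold *globally*, in the sense of [5, Def. 4], whenever in addition $F$ tends to $+\infty$ at $\partial\mathcal D$. The next statement collects [5, Thm. 4(a), Props. 4 and 6], with a finite covering argument for (b).

**PROPOSITION 1.** *Let $\mathcal D$ be admissible, and let the MFCQ hold on $\mathcal F\cap\mathcal D$. Then:*

(a) *$J_q$ is weakly exact;*

(b) *$\mathcal F\cap\mathcal D$ has an open neighborhood in which, for all small $\varepsilon$, every critical point of $J_q$ is feasible;*

(c) *every feasible critical point of $J_q$ is a K-T point.*

**DEFINITION 1.** A *rescaling* replaces the constraints by $\hat g_i=w_ig_i$ and $\hat h_j=w_{m+j}h_j$, where the $w_i$ are polynomials that are positive on $\mathbb R^n$. Objects formed from the rescaled constraints carry a hat.

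A rescaling preserves $\mathcal F$, the K-T points, and the MFCQ at feasible points. If $p=0$, it also preserves the LICQ at every point.

Let $c:=(g,h,-h)$, which has $r:=m+2p$ components. For $0\le\vartheta\le1$ and $x\in\mathcal O$, put

$$\mathcal U(x):=\Big\{u\in\mathbb R^r:\ u\ge0,\ \sum_iu_i=1,\ u_ic_i(x)\ge0\text{ for all }i,\ u'c(x)\ge\vartheta\max_ic_i(x)\Big\}.$$

**DEFINITION 2.** The *EMFCQ with tolerance $\vartheta$*, written EMFCQ($\vartheta$), holds at $x\in\mathcal O$ if $\sum_iu_i\nabla c_i(x)\ne0$ for all $u\in\mathcal U(x)$.

The condition becomes stronger as $\vartheta$ decreases. For $p=0$ and $\vartheta=0$, it is the EMFCQ at $x$.

**LEMMA 1.** *Let EMFCQ($1/r$) hold on a compact set $\mathcal K\subset\mathcal O$. Then there is a $\delta>0$ such that, for every $x\in\mathcal K$ and every $q$, some unit vector $d$ satisfies $Dv_q(x,d)\le-\delta$.*

*Proof.* Let $\delta>0$ be the minimum of $\|\sum u_i\nabla c_i(x)\|$ over the compact set of pairs $x\in\mathcal K$, $u\in\mathcal U(x)$. We have $v_q=\|c^+\|_q$. A subgradient $z$ of $y\mapsto\|y^+\|_q$ at $c(x)$ satisfies

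$$0\le z_i\le1,\qquad z_ic_i(x)\ge0,\qquad z'c(x)=v_q(x)\ge\max_ic_i(x).$$

Hence $1\le\sum z_i\le r$ and $z/\sum z_i\in\mathcal U(x)$. The vectors $\sum z_i\nabla c_i(x)$ therefore form a compact convex set at distance at least $\delta$ from the origin. Its support function is $Dv_q(x,\cdot)$, and the assertion follows by separation. □

We call a set or function *definable* if it is first-order definable in the real field with the real power functions. This covers semialgebraic sets and every $v_q$. We use the following facts; see [7], [15] for the first two and [2] for the third.

**(D1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function that is unbounded above on a definable set tends to $+\infty$, as $t\downarrow0$, along a definable curve in that set.

**(D2)** A definable function $\zeta(t)$ is $C^2$ and monotone for small $t>0$. Either it vanishes there, or it is asymptotic to a nonzero multiple of some $t^\nu$, in which case $t\dot\zeta/\zeta\to\nu$. In particular, a positive definable function of $R$ is at least $R^{-l}$ for some integer $l>0$ and all large $R$.

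**(D3)** A semialgebraic set has finitely many components, and they are semialgebraic. If it is unbounded, it contains a semialgebraic arc that tends to infinity and is parametrized by convergent Laurent series. A smooth semialgebraic function on a semialgebraic manifold has finitely many critical values.

## 3. Removal of infeasible local minimizers

Since an objective will be added later, we need to exclude local minimizers in a way that survives small perturbations.

**PROPOSITION 2.** *Let $\varphi:\mathbb R^n\to[0,\infty)$ be definable and locally Lipschitz, and let $\mathcal S$ be closed and definable. Let $x_0$ satisfy $\varphi(x_0)=0$ or $x_0\notin\mathcal S$, and put $\rho(x):=1+\|x-x_0\|^2$.*

*There is a $K_0$ such that, for every $K\ge K_0$ and every compact $\mathcal K\subset\mathcal S\cap\{\varphi>0\}$, some $\delta>0$ has the following property. If $x\in\mathcal K$, and $\psi$ is $C^2$ near $x$ with $\|\nabla\psi(x)\|\le\delta$ and $\|\nabla^2\psi(x)\|\le\delta$, then $x$ is not a local minimizer of $\rho^K\varphi-\psi$ on $\mathbb R^n$.*

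*Proof.* Put $A:=\log\rho$, whose derivatives are rational functions. Let $\mathcal E$ be the definable set of triples $(x,K,\xi)$ such that

$$x\in\mathcal S,\qquad \varphi(x)>0,\qquad \|\xi+K\nabla A(x)\|\le1/\rho(x),$$

and such that, for all sufficiently small $d$,

$$\varphi(x+d)\ge\varphi(x)\Big[1+\xi'd+\tfrac12\big((\xi'd)^2-Kd'\nabla^2A(x)d-\|d\|^2\big)\Big].\tag{1}$$

If $x\in\mathcal K$ is a local minimizer of $\rho^K\varphi-\psi$, then $\varphi(y)\ge\varphi(x)e^{\Lambda(y)}$ near $x$, where

$$\Lambda(y):=-K\big(A(y)-A(x)\big)+\log\Big(1+\frac{\psi(y)-\psi(x)}{\rho(x)^K\varphi(x)}\Big).$$

The gradient and Hessian of the last term at $x$ are $O(\delta)$, uniformly on $\mathcal K$. For small $\delta$, Taylor's formula thus gives $(x,K,\nabla\Lambda(x))\in\mathcal E$. It therefore suffices to prove that $K$ is bounded above on $\mathcal E$.

If it is not, there is a definable curve $(x(t),K(t),\xi(t))$ in $\mathcal E$ with $K(t)\to\infty$. By (D2), $x(t)$ tends to infinity or to a point $\bar x\in\mathcal S$. Put

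$$a(t):=A(x(t)),\qquad b(t):=\log\varphi(x(t)),\qquad \eta:=\xi+K\nabla A(x).$$

Insert $d=x(t+s)-x(t)$ in (1), take logarithms, and expand to second order in $s$. This gives

$$\dot b+K\dot a=\eta'\dot x,\qquad \ddot b+K\ddot a\ge\eta'\ddot x-\|\dot x\|^2.\tag{2}$$

There are three cases.

(i) *$\varphi(\bar x)>0$.* Then $\bar x\ne x_0$, so $\nabla A(\bar x)\ne0$ and $\|\xi\|\to\infty$. However, (1) bounds $\varphi(x)\|\xi\|$ by a local Lipschitz constant of $\varphi$.

(ii) *$\|x(t)\|\to\infty$.* Reparametrize so that $t=1/\|x\|$. By (D2), $t\dot a\to-2$, the quantity $t\dot b$ is bounded, and $t\dot x=O(1/t)$. Since $\eta=O(t^2)$ and $K\to\infty$, the first relation in (2) fails.

(iii) *$\varphi(\bar x)=0$.* Reparametrize so that $t=\|x-\bar x\|$. By (D2), $\dot x$ and $t\ddot x$ are bounded, and $t\dot b\to\nu$ for some $\nu>0$. The first relation in (2) gives $tK\dot a\to-\nu$.

Now apply (D2) to the definable functions $\dot b$ and $\dot a$. We obtain $t^2\ddot b\to-\nu$ and, since $\dot a$ is bounded and nonzero, $t\ddot a/\dot a\to\kappa\ge0$. Hence

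$$t^2(\ddot b+K\ddot a)\to-\nu(1+\kappa)<0.$$

The second relation in (2) requires this limit to be nonnegative.

Each case is contradictory, and the proof is complete. □

**THEOREM 1.** *Let $x_0\in\mathcal F$ and $1\le q\le\infty$. For every sufficiently large integer $K$, the rescaling with the common weight $(1+\|x-x_0\|^2)^K$ has the following properties.*

(a) *Every local minimizer of $\hat v_q$ in $\mathbb R^n$ is feasible.*

(b) *For every compact $\mathcal K\subset\mathcal O$ there is a $\delta>0$ such that no $x\in\mathcal K$ is a local minimizer of $\hat v_q-\psi$, whenever $\psi$ is $C^2$ near $x$ and $\|\nabla\psi(x)\|,\|\nabla^2\psi(x)\|\le\delta$.*

(c) *If $\mathcal F$ is compact, then $\hat v_q$ is coercive.*

*Proof.* We have $\hat v_q=\rho^Kv_q$. Proposition 2, with $\varphi=v_q$ and $\mathcal S=\mathbb R^n$, gives (b), and hence (a). If $\mathcal F$ is compact, then (D2) gives $\min\{v_q(x):\rho(x)=R\}\ge R^{-l}$ for large $R$. Thus (c) holds for $K>l$. □

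## 4. Removal of infeasible critical points

Until Theorem 2, we assume that $n\ge2$, that $\mathcal O\neq\emptyset$, and that the components $\mathcal O_1,\dots,\mathcal O_s$ of $\mathcal O$ are all unbounded. We first attach points at infinity to each component, using only polynomials as coordinates.

**PROPOSITION 3.** *There are a rescaling and a polynomial map $\Psi:\mathbb R^n\to\mathbb R^{\bar n}$ with the following properties.*

(a) *The closure $\mathcal M$ of $\Psi(\mathbb R^n)$ is a smooth submanifold without boundary, and $\Psi$ is a diffeomorphism onto an open subset of $\mathcal M$.*

(b) *$\mathcal M\setminus\Psi(\mathbb R^n)$ is a disjoint union of infinite sets $E_1,\dots,E_s$, and each $\Psi(\mathcal O_j)\cup E_j$ is open in $\mathcal M$.*

(c) *The rescaled constraints are among the components of $\Psi$. As functions on $\mathcal M$, they have value $\pm1$ and zero gradient at every point of every $E_j$.*

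*Proof.* **Step 1: arcs.** Remove from $\mathcal O_j$ the zeros of the constraints. What remains is dense in $\mathcal O_j$, so by (D3) it contains a Laurent arc $\gamma_j(t)$ tending to infinity. Replacing $t$ by suitable even powers of $t$, we may assume that the $\gamma_j$ are even functions on $0<|t|<t_0<1/2$, with poles of the same order $e$. Each constraint then has even order along each arc.

Choose a linear map onto $\mathbb R^2$ that is nonconstant on each arc. The images of the arcs lie in the zero set of a square-free polynomial in two variables, which has only finitely many singular points. Pulling this polynomial back, we get a polynomial $Q$ on $\mathbb R^n$ with

$$Q(\gamma_j(t))=0,\qquad \nabla Q(\gamma_j(t))=t^{\nu_j}U_j(t),$$

where $\nu_j$ is an integer, $U_j$ is analytic, and $U_j(0)\ne0$.

**Step 2: tubes.** Put $B(x):=1+\|x\|^2$, and substitute

$$x=\gamma_j(t)+t^N\sigma,\qquad\sigma\in\mathbb R^n.\tag{3}$$

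In this proof, $O(t^k)$ means $t^k$ times an analytic function of $(t,\sigma)$ on the strip $|t|<t_0$. By Taylor's formula, we can fix $N$ so large that

$$c_i(x)=c_i(\gamma_j(t))(1+O(t^3)),\qquad B(x)=B(\gamma_j(t))(1+O(t^3)),\tag{4}$$

$$Q(x)=t^{N+\nu_j}\big(U_j(0)'\sigma+O(t)\big).$$

By (D2), we may also require that, for small $t\neq0$,

$$\operatorname{dist}(\gamma_j(t),\mathbb R^n\setminus\mathcal O_j)\ge|t|^{N-1}.\tag{5}$$

Next fix a positive integer $L$ with $2eL>N+\nu_j$ for all $j$, and define the polynomial $\tau:=QB^L$. For $t\ne0$, the equation $\tau(x)=j+t$ is equivalent to $G_j(t,\sigma)=0$, where

$$G_j(t,\sigma):=t^{-N-\nu_j}\big[Q(x)-(j+t)B(x)^{-L}\big]=U_j(0)'\sigma+O(t).$$

Let $Y_j$ be the zero set of $G_j$ in the strip. Near $t=0$ it is an analytic manifold of dimension $n$ on which $dt\neq0$. Its part with $t=0$ is the linear space $U_j(0)'\sigma=0$, of dimension $n-1\ge1$. Its part with $t\ne0$ corresponds bijectively, by (3), to $\{x:0<|\tau(x)-j|<t_0\}$.

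**Step 3: polynomial coordinates.** Put $\pi:=\prod_j(\tau-j)$. On $Y_j$, this is a function of $t$ alone with a simple zero at $0$. Hence $\pi^{2e}B$ extends to $t=0$, where it is a positive constant. Choose a polynomial $p_0$ in one variable whose value at each $j$ is the reciprocal of that constant, and put

$$\iota:=p_0(\tau)\,\pi^{2e-1}B.$$

By (4), on $Y_j$ we have $\iota\pi=\beta_j(t)+O(t^3)$, where $\beta_j$ is analytic and $\beta_j(0)=1$.

By Hermite interpolation, choose a polynomial map $\Gamma:\mathbb R\to\mathbb R^n$ with $\Gamma(j+t)=\pi^e\gamma_j(t)+O(t^{N+e+1})$ for each $j$. Define the polynomial map $S(x):=\iota^{N+e}\big(\pi^ex-\Gamma(\tau)\big)$. On $Y_j$,

$$S=(\iota\pi)^{N+e}\big[(t/\pi)^N\sigma+\zeta_j(t)\big],\tag{6}$$

where $\zeta_j$ is analytic and $\zeta_j(0)=0$. In particular, $S=\kappa_j\sigma+O(t)$ with a constant $\kappa_j\ne0$.

**Step 4: weights.** The polynomials

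$$\omega_j:=(\tau-j)^2+(1-\iota\pi)^2$$

are positive on $\mathbb R^n$, because $\tau=j$ implies $\pi=0$. On each $Y_k$, the constraints, $B$ and the $\omega_j$ all have the form $t^{l}(a+bt+O(t^2))$, with $l$ even and with constants $a\ne0$ and $b$. The order $l$ is $-2e$ for $B$. For $\omega_j$ it is $2$ if $k=j$, and $0$ otherwise.

Multiply each constraint by a power of $B$ so that all its orders are nonpositive. Then multiply it by powers of the $\omega_j$ so that all its orders are zero. Finally, multiply it by a positive polynomial in $\tau$, with value and derivative prescribed at $1,\dots,s$, so that it becomes $\pm1+O(t^2)$ on each $Y_j$. Such a polynomial is obtained by adding a large multiple of $\pi^2$ to the Hermite interpolant. This defines the rescaling.

**Step 5: the embedding.** Put $\omega:=\prod_j\omega_j^e$ and

$$\Psi:=(\tau,\ S,\ \omega,\ \omega x,\ \hat g,\ \hat h).$$

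Since $x=(\omega x)/\omega$, the map $\Psi$ is an embedding, and its image is relatively closed in the half-space $\omega>0$.

On $Y_j$, the map $\Psi$ extends analytically to $t=0$, where $\omega=0$. Because $(\tau,S)=(j+t,\kappa_j\sigma+O(t))$, the extension is an immersion at those points and is injective on the set of them. Let $E_j$ be the image of that set. Since $dt\ne0$ there, $E_j\subset\mathcal M$.

Conversely, let $\Psi(x^k)$ converge to a point $y$ with $\omega=0$. As $\tau(x^k)$ converges, we have $\omega_j(x^k)\to0$ for exactly one $j$. Thus $t_k:=\tau(x^k)-j\to0$ and $(\iota\pi)(x^k)\to1$. In particular, $t_k\neq0$ for large $k$, so $x^k$ corresponds to a point $(t_k,\sigma_k)\in Y_j$. By (6), $\sigma_k$ converges. Hence $y\in E_j$, and $(t_k,\sigma_k)$ converges to the unique preimage of $y$.

It follows that, near $y$, the set $\mathcal M$ is the embedded image of a neighborhood of that preimage in $Y_j$. This proves (a). Property (b) follows from (5), and (c) from Step 4. □

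We now work on the closed semialgebraic manifold $\mathcal M$, with gradients taken in the induced metric. We write $c_i$ again for the rescaled constraints, regarded as functions on $\mathcal M$, and form $\mathcal U$ and $v_2$ from them. The open set

$$\Omega:=\{y\in\mathcal M:\max_ic_i(y)>0\}$$

has the components $\Psi(\mathcal O_j)\cup E_j$. Fix $0<\vartheta\le1/r$. Put $\varrho(y):=1+\|y\|^2$ and, for $y\in\Omega$,

$$\mathcal A(y):=\Big\{\frac{\sum_iu_i\nabla c_i(y)}{u'c(y)}:\ u\in\mathcal U(y)\Big\}.$$

The map $\mathcal A$ is semialgebraic and locally bounded, and its graph is closed over $\Omega$. Its values are convex, being linear-fractional images of convex sets. Taking $u$ proportional to $c^+$ shows that $\nabla\log v_2\in\mathcal A$.

A common positive factor $w$ does not change $\mathcal U$. Therefore $wc$ satisfies EMFCQ($\vartheta$) at $y$ if and only if

$$0\notin\mathcal A(y)+\nabla\log w(y).\tag{7}$$

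The next lemma controls this condition near the feasible set and near infinity.

**LEMMA 2.** (a) *As $y\in\Omega$ tends to a point of $\mathcal M\setminus\Omega$, we have $\operatorname{dist}(0,\mathcal A(y))\to\infty$.*

(b) *There are positive integers $K_0,R_0,l$ such that*

$$\|\xi+\kappa\nabla\log\varrho(y)\|\ge\varrho(y)^{-l}$$

*whenever $y\in\Omega$, $\varrho(y)\ge R_0$, $\xi\in\mathcal A(y)$ and $\kappa\ge K_0$.*

*Proof.* Consider a definable curve $y(t)\in\Omega$, with a definable $u(t)\in\mathcal U(y(t))$ and the corresponding $\xi(t)\in\mathcal A(y(t))$. For small $t$, each $c_i(y(t))$ has constant sign. Negative constraints have $u_i=0$, and vanishing ones have $\nabla c_i'\dot y=0$. Consequently,

$$t\,\xi'\dot y=\sum_{c_i>0}\frac{u_ic_i}{u'c}\cdot\frac{t\dot c_i}{c_i}.$$

This is a convex combination, so it is bounded by (D2). If $y(t)$ tends to a point of $\mathcal M\setminus\Omega$, the positive $c_i$ tend to zero, and hence

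$$\liminf_{t\downarrow0}\ t\,\xi'\dot y>0.\tag{8}$$

Since $t\dot y\to0$ along any convergent definable curve, $\xi$ cannot then be bounded. Together with (D1), this proves (a).

For (b), we first claim that there is a $K_0$ such that $\xi+\kappa\nabla\log\varrho\ne0$ whenever $\min(\varrho,\kappa)\ge K_0$. Otherwise this vector vanishes along a definable curve on which $\varrho$ and $\kappa$ both tend to infinity. Take its scalar product with $t\dot y$. The first term is bounded, while the second, $\kappa t\dot\varrho/\varrho$, tends to $-\infty$. This proves the claim. By (D3), we may also assume that $\nabla\varrho\ne0$ where $\varrho\ge K_0$.

For $R\ge K_0$, let $\delta(R)$ be the infimum of $\|\xi+\kappa\nabla\log\varrho(y)\|$ over $y\in\Omega$ with $\varrho(y)=R$, $\xi\in\mathcal A(y)$ and $\kappa\ge K_0$. Put $\delta(R)=1$ if there is no such $y$.

Suppose that $\delta(R)=0$. Then the vector tends to zero along a definable curve whose $y$-component lies in the compact set $\varrho=R$. On this curve $\nabla\varrho'\dot y=0$, so $t\xi'\dot y\to0$. By (8), the limit of $y(t)$ lies in $\Omega$. Thus $\xi$ is bounded, and so is $\kappa$. Passing to the limit contradicts the claim.

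Hence $\delta$ is positive and definable, and (D2) gives (b). □

We next solve (7), outside finitely many of the added points, with a weight that need not be a polynomial.

**LEMMA 3.** *There are a finite set $\Sigma\subset\bigcup_jE_j$ and a positive $C^1$ function $V$ on $\mathcal M$ such that:*

(a) *$V$ is a constant multiple of $\varrho^{K_0}$ outside a compact set;*

(b) *$V$ is smooth near $\Sigma$, and $\nabla V=0$ on $\Sigma$;*

(c) *for each $R$ there is a $\delta>0$ such that*

$$\operatorname{dist}\big(0,\mathcal A(y)+\nabla\log V(y)\big)\ge\delta\,d_\Sigma(y)\qquad(y\in\Omega,\ \varrho(y)\le R),$$

*where $d_\Sigma(y):=\min\{1,\operatorname{dist}(y,\Sigma)\}$.*

*Proof.* Put

$$\mathcal A_1:=\mathcal A+K_0\nabla\log\varrho,\qquad \ell:=\log(\varrho^{K_0}v_2).$$

Then $\ell$ is $C^1$ on $\Omega$, and $\nabla\ell\in\mathcal A_1$. By Lemma 2, the set $\mathcal B:=\{y\in\Omega:0\in\mathcal A_1(y)\}$ is compact. It contains all critical points of $\ell$.

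Take a smooth cutoff function $\zeta$, compactly supported in $\Omega$ and equal to $1$ near $\mathcal B$. If $\ell_0$ is a Morse function sufficiently $C^1$-close to $\ell$ on the support of $\zeta$ (see [11]), then $\ell+\zeta(\ell_0-\ell)$ has finitely many critical points. Near each of them it equals $\ell_0$.

On a connected manifold of dimension at least two, compactly supported diffeomorphisms act transitively on finite subsets of given cardinality. Each component of $\Omega$ contains an infinite set $E_j$. Composing with such a diffeomorphism, we obtain a $C^1$ function $\ell_1$ that equals $\ell$ outside a compact subset of $\Omega$, and whose critical set is a finite set $\Sigma\subset\bigcup E_j$. Near $\Sigma$ it is smooth, and its critical points are nondegenerate.

Choose the following, in order:

- a smooth $\psi$, compactly supported in $\Omega$, equal to $-K_0\log\varrho$ near $\Sigma$;
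- a compact $\mathcal K\subset\Omega$ whose interior contains $\mathcal B$, $\Sigma$, and the supports of $\psi$ and $\ell_1-\ell$;
- a number $R_1\ge R_0$ with $\varrho<R_1$ on $\mathcal K$;
- a smooth nondecreasing $\chi:\mathbb R\to(-\infty,0]$, constant near $-\infty$, with $\dot\chi=1$ near $\ell_1(\mathcal K)$;
- a smooth nonincreasing $\eta$, equal to $1$ on $(-\infty,R_1]$ and to $0$ on $[R_1+1,\infty)$.

For a constant $K>0$, define

$$\log V:=K_0\log\varrho+\psi+K\chi(\ell_1)\eta(\varrho).$$

At the boundary of $\Omega$ we have $\ell_1\to-\infty$, so $\chi(\ell_1)$ extends by a constant to a $C^1$ function on $\mathcal M$. Properties (a) and (b) are immediate.

On $\Omega\setminus\mathcal K$, convexity of $\mathcal A_1$ gives

$$\mathcal A+\nabla\log V=\mathcal A_1+\kappa_1\nabla\ell+\kappa_2\nabla\log\varrho\subset(1+\kappa_1)\Big(\mathcal A_1+\frac{\kappa_2}{1+\kappa_1}\nabla\log\varrho\Big),$$

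where $\kappa_1=K\dot\chi\eta\ge0$ and $\kappa_2=K\chi\dot\eta\varrho\ge0$. The last set does not contain $0$. If $\kappa_2=0$, this is because $y\notin\mathcal B$. If $\kappa_2>0$, then $\varrho\ge R_0$ and Lemma 2(b) applies.

On $\mathcal K$ we have

$$\mathcal A+\nabla\log V=\big[\mathcal A+\nabla(K_0\log\varrho+\psi)\big]+K\nabla\ell_1 .$$

By Proposition 3(c) and the choice of $\psi$, the elements of the bracket have norm at most $Cd_\Sigma$ for some $C$. By nondegeneracy, $\|\nabla\ell_1\|\ge d_\Sigma/C$ after increasing $C$. Taking $K>C^2$ proves the estimate in (c) on $\mathcal K$.

Finally, on $\Omega\setminus\mathring{\mathcal K}$ the left side of that estimate is positive and lower semicontinuous. By Lemma 2(a), it tends to infinity at $\partial\Omega$. It therefore has a positive lower bound where $\varrho\le R$. □

**THEOREM 2.** *Let $n\ge2$. The following statements are equivalent.*

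(a) *$\mathcal F$ has no holes.*

(b) *For every $\vartheta\in(0,1]$, some rescaling satisfies EMFCQ($\vartheta$) at every infeasible point of $\mathbb R^n$.*

(c) *For some rescaling, none of the functions $\hat v_q$, $1\le q\le\infty$, has an infeasible critical point.*

(d) *For some $q$ and some description of $\mathcal F$ by finitely many $C^1$ constraints, the $l_q$ violation has no infeasible critical point.*

*Proof.* Lemma 1 shows that (b) implies (c), which implies (d).

If there is a hole, the violation $v$ of any description vanishes on its boundary, and so attains a positive maximum at some point $x$ of the hole. Then $Dv(x,\cdot)$ is sublinear and nonpositive, hence zero. Thus (d) implies (a).

Assume (a). We may suppose that $\mathcal O\ne\emptyset$ and $\vartheta\le1/r$. It suffices to find a polynomial $w$ on $\mathbb R^{\bar n}$, positive on $\mathcal M$, that satisfies (7) on $\Omega\setminus\Sigma$. Indeed, $\Sigma$ does not meet $\Psi(\mathbb R^n)$, so multiplying the weights of Proposition 3 by $w\circ\Psi$ will then give (b).

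Fix $R\ge R_0$ so large that $\Sigma$ and the compact set in Lemma 3(a) lie in $\{\varrho<R\}$. Extend $V$ to a neighborhood of $\mathcal M$ by a smooth retraction. By the Weierstrass theorem, there are polynomials $P$ arbitrarily close to $V$, both in $C^1$ on $\mathcal M\cap\{\varrho\le4R\}$ and in $C^2$ on a fixed neighborhood of $\Sigma$. After a small interpolating correction, we may assume that $\nabla P=0$ on $\Sigma$.

Put $T_L:=(\varrho/2R)^L$ for integers $L\ge K_0$. On $\{\varrho\le R\}$, these functions tend to zero in $C^2$. Hence there are polynomials $P_L$ of bounded degree, converging to $P$, such that

$$w:=P_L+T_L$$

has zero gradient on $\Sigma$. We choose $P$ close to $V$ and then $L$ large, and check positivity and (7) in three regions.

*The region $\varrho\le R$.* Here $w>0$. The vector $\nabla\log w-\nabla\log V$ is uniformly small, vanishes on $\Sigma$, and has a small derivative near $\Sigma$. Its norm is therefore at most $\delta d_\Sigma/2$, with $\delta$ as in Lemma 3(c). This gives (7) off $\Sigma$.

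For the other two regions, we use the following identity, valid where $w>0$:

$$\nabla\log w=\Big(K_0+\frac{(L-K_0)T_L}{w}\Big)\nabla\log\varrho+\frac{\nabla P_L-K_0P_L\nabla\log\varrho}{w}.\tag{9}$$

By Lemma 2(b), it suffices to show that $w>0$ and that the last term has norm less than $\varrho^{-l}$.

*The region $R\le\varrho\le4R$.* Here $w\ge P_L\ge V/2$. The numerator of the last term of (9) would vanish if $P_L$ were replaced by $V$. That term is thus as small as we wish.

*The region $\varrho\ge4R$.* Both $|P_L|$ and the norm of that numerator are at most $C\varrho^k$, with $C$ and $k$ independent of $L$. On the other hand, for $L\ge k+l$,

$$T_L\ge2^{L-k-l}(\varrho/2R)^{k+l}.$$

For large $L$ we obtain $w\ge T_L/2>0$, together with the required bound. □

For a single constraint the tolerance plays no role, and we obtain the EMFCQ itself.

**COROLLARY 1.** *Let $n\ge2$ and $m+p=1$, and let the MFCQ hold on $\mathcal F$. Some rescaling satisfies the EMFCQ on all of $\mathbb R^n$ if and only if $\mathcal F$ has no holes.*

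In particular, let $h$ be a polynomial in at least two variables with regular value $0$, whose zero set is nonempty and has no holes. Then that set is the zero set of a polynomial with nowhere vanishing gradient.

Holes can always be eliminated by adding a variable $x_{n+1}$ and the constraint $x_{n+1}=0$. The following three limitations, by contrast, concern Theorem 2 itself.

*The tolerance cannot be set to zero.* The set $\{x\in\mathbb R^2:x_2^2\le x_1^3,\ 1\le x_1\le2\}$ has no holes, and the LICQ holds on it. In any polynomial description, some inequality constraint vanishes at infinitely many points of the curved boundary, and is therefore divisible by $x_2^2-x_1^3$. That constraint and its gradient vanish at the origin, so the EMFCQ fails there.

*Coercivity cannot be required.* If $\mathcal F$ is compact and disconnected and $\hat v_2$ is coercive, the mountain pass theorem applied to $\hat v_2^2$ produces an infeasible critical point.

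*There is no uniform degree bound.* On $\mathbb R^2$, let

$$g(x)=(\|x\|^2-4)(\|x\|^2-2x_1)+\delta,\qquad0<\delta<1.$$

All critical points of $g$ lie on the $x_1$-axis, and any local maximizer has $0<x_1<2$. Since $g>0$ on the positive half-axis, there are no holes.

Let $\Delta$ and $\Delta_0$ be the discs with center $(1,0)$ and radii $1$ and $1/2$. We have $g>0$ on $\Delta$, $g=\delta$ on $\partial\Delta$, and $g>1$ on $\Delta_0$. If $wg$ has no critical point in $\Delta$, its maximum there is attained on $\partial\Delta$. Chebyshev's bound on the growth of polynomials, applied along diameters, then gives

$$\max_{\Delta_0}w\le\delta\max_\Delta w\le\delta\,4^{\deg w}\max_{\Delta_0}w .$$

Hence $\deg w\ge\log_4(1/\delta)$.

## 5. Nondifferentiable exact penalty functions

We now apply the two rescalings to $\hat J_q=f+\hat v_q/\varepsilon$ and to its barrier version

$$\hat Z_q(x;\varepsilon):=f(x)+\frac1\varepsilon\,\frac{\hat v_q(x)}{\alpha-\hat v_q(x)},\qquad\mathcal D_\alpha:=\{x:\hat v_q(x)\le\alpha\}.$$

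For $p=0$ and $q=\infty$, this is the function $Z_\infty$ of [5] with equal relaxation parameters. The sets $\mathcal D_\alpha$ exhaust $\mathbb R^n$ as $\alpha\to\infty$. In the next theorem, the rescaling depends on neither $f$ nor $\mathcal D$.

**THEOREM 3.** *Assume that the MFCQ holds on $\mathcal F$, and let $1\le q\le\infty$.*

(a) *With the rescaling of Theorem 1, $\hat J_q$ is strongly exact for every $f\in C^2$ and every admissible $\mathcal D$.*

(b) *With the same rescaling, if $\mathcal F$ is compact and $\alpha$ is sufficiently large, then $\hat Z_q$ is globally strongly exact with respect to $\mathcal D_\alpha$ for every $f\in C^2$.*

(c) *Suppose that $n\ge2$ and that $\mathcal F$ has no holes. With the rescaling of Theorem 2(b) for $\vartheta=1/r$, the function $\hat J_q$ is strongly exact for every $f\in C^1$ and every admissible $\mathcal D$. Moreover, for all small $\varepsilon$, its critical points in $\mathcal D$ are K-T points of (P).*

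*Proof.* We treat (a) and (c) together. Proposition 1 gives weak exactness. It also gives an open neighborhood $\mathcal N$ of $\mathcal F\cap\mathcal D$ that contains no infeasible critical point for small $\varepsilon$. The set $\mathcal K:=\mathcal D\setminus\mathcal N$ is a compact subset of $\mathcal O$.

In case (a), Theorem 1(b) with $\psi=-\varepsilon f$ excludes local minimizers from $\mathcal K$ for small $\varepsilon$. In case (c), Lemma 1 excludes all critical points from $\mathcal K$ for small $\varepsilon$, and Proposition 1(c) gives the assertion on K-T points. In both cases the local minimizers in $\mathring{\mathcal D}$ are feasible. They are local solutions because $\hat J_q=f$ on $\mathcal F$.

For the converse, the MFCQ implies a bound $\operatorname{dist}(y,\mathcal F)\le C\hat v_q(y)$ near each feasible point [18]. By compactness, one constant $C$ serves on a neighborhood of $\mathcal F\cap\mathcal D$. Let $M$ be a Lipschitz constant of $f$ on a ball containing $\mathcal D$ in its interior.

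Let $x\in\mathring{\mathcal D}$ be a local solution, let $y$ be near $x$, and let $\bar y$ be a feasible point nearest to $y$. Then

$$f(y)\ge f(\bar y)-MC\hat v_q(y)\ge f(x)-MC\hat v_q(y).$$

Thus $x$ is a local minimizer of $\hat J_q$ whenever $\varepsilon MC\le1$. This proves (a) and (c).

For (b), the set $\mathcal D_\alpha$ is compact by Theorem 1(c). The local maximum values of $\hat v_q$ form a countable definable set, which is finite by (D1). For $\alpha>0$ above these values, $\mathring{\mathcal D}_\alpha=\{\hat v_q<\alpha\}$. Hence $\mathcal D_\alpha$ is admissible, and $\hat Z_q$ tends to infinity at its boundary.

We have $\hat Z_q(\cdot\,;\varepsilon)\ge\hat J_q(\cdot\,;\alpha\varepsilon)$, with equality on $\mathcal F$. In view of (a), it remains only to exclude infeasible local minimizers. Let $x$ be one, put $b(t):=t/(\alpha-t)$, and form $\mathcal N$ and $\mathcal K$ for $\mathcal D_\alpha$.

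The point $x$ is critical for $\hat J_q$ with the parameter $\varepsilon/\dot b(\hat v_q(x))\le\alpha\varepsilon$. Therefore $x\in\mathcal K$ if $\varepsilon$ is small. Also, $x$ is a local minimizer of $\hat v_q-\psi$, where

$$\psi(y):=b^{-1}\big(b(\hat v_q(x))-\varepsilon(f(y)-f(x))\big).$$

The first two derivatives of $b^{-1}(t)=\alpha t/(1+t)$ are bounded for $t\ge0$. Hence $\nabla\psi(x)$ and $\nabla^2\psi(x)$ are $O(\varepsilon)$, uniformly in $x$. For small $\varepsilon$, this contradicts Theorem 1(b). □

## 6. Continuously differentiable exact penalty functions

In this section $p=0$, $f\in C^2$, and the LICQ holds on the admissible set $\mathcal D$. Given a rescaling and a constant $\gamma\ne0$, let $\lambda(x)$ minimize

$$\Big\|\nabla f(x)+\sum_i\lambda_i\nabla\hat g_i(x)\Big\|^2+\gamma^2\sum_i\big(\hat g_i(x)\lambda_i\big)^2 .$$

If $f\in C^k$, then $\lambda$ is $C^{k-1}$ near $\mathcal D$. The function $W$ of [5, (17)], formed from the rescaled constraints, is given by

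$$\varepsilon\hat W(x;\varepsilon)=\varepsilon f(x)+\big\|(\hat g(x)+\tfrac\varepsilon2\lambda(x))^+\big\|^2-\tfrac{\varepsilon^2}4\|\lambda(x)\|^2.\tag{10}$$

We use two facts from [5].

- Each point of $\mathcal F\cap\mathcal D$ has a neighborhood in which, for all small $\varepsilon$, the stationary points of $\hat W$ in $\mathring{\mathcal D}$ are K-T points [5, Prop. 14].
- If, for all small $\varepsilon$, every local minimizer of $\hat W$ in $\mathring{\mathcal D}$ is a K-T point, then $\hat W$ is exact. It is strongly exact if also Assumption (A2) of [5] holds, that is, if the local solutions in $\mathring{\mathcal D}$ form finitely many isolated compact sets, with $f$ constant on each. This is the content of the proof of [5, Thm. 6(b)], where the EMFCQ serves only to verify the premise.

**THEOREM 4.** (a) *Let $x_0\in\mathcal F$, and use the common weight $(1+\|x-x_0\|^2)^K$. If the integer $K$ exceeds a bound depending only on $g$ and $x_0$, and if $f\in C^3$, then $\hat W$ is exact with respect to $\mathcal D$.*

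(b) *Suppose that $n\ge2$ and that $\mathcal F$ has no holes, and use the rescaling of Theorem 2(c). Then $\hat W$ is exact with respect to $\mathcal D$. For all small $\varepsilon$, its stationary points in $\mathring{\mathcal D}$ are K-T points.*

*In both cases, $\hat W$ is strongly exact under Assumption (A2) of [5].*

*Proof.* Suppose that $\varepsilon_k\to0$, and that $x_k\in\mathring{\mathcal D}$ is a stationary point of $\hat W(\cdot\,;\varepsilon_k)$ but not a K-T point. In case (a), suppose also that $x_k$ is a local minimizer. Passing to a subsequence, let $x_k\to\bar x$. By the first fact above, $\bar x$ is infeasible.

Differentiating (10) and taking the limit gives $\nabla(\hat v_2^2)(\bar x)=0$. In case (b), this is a contradiction.

In case (a), we may assume that

$$I:=\{i:\hat g_i(x_k)+\varepsilon_k\lambda_i(x_k)/2\ge0\}$$

does not depend on $k$. Replace the middle term of (10) by $\sum_{i\in I}(\hat g_i+\varepsilon_k\lambda_i/2)^2$. Near $x_k$, this gives a $C^2$ majorant that agrees with (10) at $x_k$, and so has a local minimum there. These majorants converge in $C^2$ near $\bar x$ to $\rho^{2K}\varphi_I$, where $\varphi_I:=\sum_{i\in I}g_i^2$.

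Thus $\rho^{2K}\varphi_I$ has zero gradient and positive semidefinite Hessian at $\bar x$. Consequently, for every $\delta>0$, the point $\bar x$ is a local minimizer of

$$\rho^{2K}\varphi_I+\delta\|x-\bar x\|^2.$$

Now $\bar x$ lies in $\mathcal S_I:=\{x:g_i(x)\ge0,\ i\in I\}$. Also $\varphi_I(\bar x)>0$, because $I$ contains every constraint violated at $\bar x$. If $x_0\in\mathcal S_I$, then feasibility of $x_0$ gives $\varphi_I(x_0)=0$. Proposition 2 therefore applies to $(\varphi_I,\mathcal S_I)$, and gives a contradiction once $2K$ exceeds the bounds associated with the finitely many sets $I$.

The assertions now follow from the second fact above. □
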